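# The adaptive LASSO as a multiple testing procedure in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** In an orthogonal design, the adaptive LASSO with least squares weights thresholds the $t$-statistics and can be tuned to reproduce the Benjamini-Hochberg (BH) procedure. We ask which testing procedure it becomes when the predictors are merely independent. We assume independent Gaussian predictors, Gaussian noise, $p\to\infty$ and $p/n\leqslant\gamma_0<1$. Asymptotically, the estimator then thresholds a product of two correlated Gaussian statistics, whose null law can be estimated from the fit. This gives a tuning rule that asymptotically controls the false discovery rate uniformly over all coefficient vectors. Suppose also that there are $s$ nonzero coefficients, with $s\to\infty$ and $s/p\to0$. Relative to an orthogonal design, the squared signal needed for selection grows by the factor $V=n/(n-p)$ for BH applied to $t$-statistics, but only by $(1+\sqrt V)/2$ for the adaptive LASSO. If the signals are strong and the adaptive LASSO is tuned with the BH critical values at level $\alpha$, its false discovery proportion tends to $\min(1,\alpha e^{c/4})$, where $c=\lim p\log(p/s)/n$.

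**Keywords** variable selection, multiple testing, adaptive LASSO, false discovery rate, Wishart distribution

**MSC(2010)** 62J07, 62J15

## 1 Introduction

Consider the linear model
$$Y=X\beta+\varepsilon \tag{1.1}$$
with $n$ observations and $p<n$ predictors, and let $\tilde\beta$ be the least squares estimator. The adaptive LASSO of Zou [19] is the following reweighted form of the LASSO [15]:
$$\hat\beta(\lambda)=\underset{b}{\operatorname{argmin}}\bigg\{\frac12\|Y-Xb\|^2+\lambda\sum_{j=1}^p\frac{|b_j|}{|\tilde\beta_j|}\bigg\}. \tag{1.2}$$
Its oracle property is known for fixed $p$ [19] and for $p$ growing like a power of $n$ smaller than one [20]. Amann and Schneider [1] described its behavior uniformly in $\beta$ for fixed $p$. Bounds on false selections in higher dimensions use sparsity and another initial estimator [16].

The false discovery rate (FDR) of Benjamini and Hochberg [5] is a standard measure of selection error. Knockoff filters control it in finite samples [2, 8], and tests based on the debiased LASSO control it asymptotically under sparsity [13]. SLOPE builds the BH critical values into a penalty [7]. For Gaussian designs with $p$ proportional to $n$, the trade-off between false discoveries and power is known for the LASSO [14] and for thresholded bridge estimators [17]. These results do not describe the support of (1.2), whose penalty is a singular function of the same data that enter the loss.

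Zhang et al. [18] connected the two subjects. They replaced the Gram matrix in the loss by the identity and showed that, with suitable weights, the resulting estimator thresholds the $t$-statistics. The BH critical values can then serve as tuning parameters. For fixed $p$ and a diagonal limiting Gram matrix, they proved FDR control and noted that their procedure is equivalent to the adaptive LASSO. Their simulations, however, include independent Gaussian predictors with $n=3000$ and $p=1000$. There the population Gram matrix is diagonal, but the sample Gram matrix is far from diagonal in operator norm. Which multiple testing procedure is the adaptive LASSO itself in this setting, and how should it be tuned?

We answer this question for independent Gaussian predictors and Gaussian noise, with $p\to\infty$ and $p/n\leqslant\gamma_0<1$.

- We find the exact limit of (1.2), with no moment condition on $\beta$ (Theorem 2.1).
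- We estimate the number of false selections along the path and obtain a tuning rule with asymptotic FDR control. The control is uniform over all $\beta\in\mathbb R^p$, with no condition on sparsity or signal strength (Theorem 2.2).
- For $s\to\infty$ nonzero coefficients with $s/p\to0$, we find the sharp selection threshold. The adaptive LASSO pays the factor $(1+\sqrt V)/2$ where the $t$-tests pay $V=n/(n-p)$, and no choice of $\lambda$ does better (Theorem 3.1).
- In the same sparse setting with strong signals, the BH critical values give the adaptive LASSO its nominal FDR if and only if $p\log(p/s)/n\to0$. When $p/n$ has a positive limit, its FDR tends to one (Theorem 3.2).

To our knowledge, no exact theory or FDR guarantee was previously available for (1.2) with $p$ proportional to $n$. The proofs condition on $\tilde\beta$. This freezes the weights and leaves a Wishart Gram matrix whose scale has a rank-one perturbation. A different way to treat two estimators computed from one design was given in [9].

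The rest of the paper has three sections. Section 2 derives the testing form of the adaptive LASSO, defines the tuning procedures, and proves FDR control. Section 3 compares the procedures in sparse models. Section 4 concludes.

## 2 Multiple testing procedures from the adaptive LASSO in linear models

### 2.1 Motivation

The following condition is in force throughout.

**(G)** The entries of $X$ are independent $N(0,1/n)$ variables, $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\beta$ is deterministic. Moreover, $p\to\infty$ and $p/n\leqslant\gamma_0<1$.

All procedures below are invariant under rescaling of the columns $X_j$. Thus (G) covers independent centered Gaussian predictors with arbitrary unknown variances. The procedures do not use $\sigma$, and by rescaling $Y$ we take $\sigma=1$ in all statements and proofs.

Let $\mathcal A=\{j:\beta_j\ne0\}$, $s=|\mathcal A|$ and $p_0=p-s$. Let $\hat{\mathcal A}(\lambda)$ be the support of $\hat\beta(\lambda)$, and put
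$$R(\lambda)=|\hat{\mathcal A}(\lambda)|,\qquad F(\lambda)=|\hat{\mathcal A}(\lambda)\setminus\mathcal A|.$$
The false discovery proportion is $\mathrm{FDP}=F/(R\vee1)$, and its expectation is the FDR. The true positive proportion is $\mathrm{TPP}=(R-F)/s$. We also write $\hat\sigma^2=\|Y-X\tilde\beta\|^2/(n-p)$ and
$$V=\frac n{n-p},\quad W=X^{\mathrm T}X,\quad v=\tilde\beta-\beta,\quad m=\tilde\beta-\hat\beta,\quad u=X^{\mathrm T}(Y-X\hat\beta)=Wm.$$
With probability tending to one, the eigenvalues of $W$ lie in a fixed compact subset of $(0,\infty)$ [10]. Also $\max_j|W_{jj}-1|\to0$ and $\hat\sigma\to1$ in probability.

The Kuhn-Tucker conditions for (1.2) are $u_j\in\lambda|\tilde\beta_j|^{-1}\partial|\hat\beta_j|$. Hence, for every $r>0$,
$$j\in\hat{\mathcal A}(\lambda)\iff|\tilde\beta_j|\,|r\hat\beta_j+u_j|>\lambda. \tag{2.1}$$
In particular, the adaptive LASSO rejects $H_{0j}:\beta_j=0$ when $T_j=|\tilde\beta_j|\,|\hat\beta_j+u_j|$ exceeds $\lambda$. If $W=I$, the two factors coincide. In general they differ, and we need their joint law.

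We record three more consequences of these conditions. First, $m_ju_j=\tilde\beta_ju_j-\hat\beta_ju_j$, so, as in [1, Lemma 1],
$$m_ju_j\leqslant\lambda,\qquad\|Xm\|^2\leqslant p\lambda. \tag{2.2}$$
Second,
$$u_j/\tilde\beta_j=\operatorname{sgn}(u_j\tilde\beta_j)\,u_j^2/\lambda\qquad\text{for }j\in\hat{\mathcal A}(\lambda). \tag{2.3}$$
Third, monotonicity of the subdifferential gives $\langle u(\lambda)/\lambda-u(\lambda')/\lambda',\,m(\lambda')-m(\lambda)\rangle\geqslant0$. Multiplying by $\lambda'$ and using the Cauchy-Schwarz inequality and (2.2), we obtain
$$\|X(m(\lambda')-m(\lambda))\|\leqslant|\lambda'/\lambda-1|\sqrt{p\lambda}. \tag{2.4}$$

The next lemma is the classical normal-Wishart conjugacy (see [11]), applied to the sampling law of $(v,W)$.

**Lemma 2.1.** *The vector $v$ has the law of $(n/\chi^2_{n-p+1})^{1/2}Z$, where $Z\sim N(0,I_p)$ is independent of the chi-squared variable. Given $v$, the matrix $nW$ is Wishart with $n+1$ degrees of freedom and scale matrix*
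$$\Sigma=(I+vv^{\mathrm T}/n)^{-1}=I-\frac{vv^{\mathrm T}}{n+\|v\|^2}.$$

*Proof.* The density of $W$ is proportional to $|W|^{(n-p-1)/2}e^{-n\operatorname{tr}W/2}$, and $v\mid W\sim N(0,W^{-1})$. The joint density is therefore proportional to
$$|W|^{(n-p)/2}\exp\{-n\operatorname{tr}(\Sigma^{-1}W)/2\}.$$
This gives the conditional law. Integrating out $W$ leaves a multiple of $(1+\|v\|^2/n)^{-(n+1)/2}$, which is the stated multivariate $t$ density. □

All our statistics are functions of $(\tilde\beta,W,\hat\sigma)$. We may thus assume that
$$v=(n/\chi^2_{n-p+1})^{1/2}Z,\qquad W=n^{-1}\Sigma^{1/2}\Gamma^{\mathrm T}\Gamma\Sigma^{1/2}, \tag{2.5}$$
where $\Gamma$ is an independent $(n+1)\times p$ standard Gaussian matrix.

Finally, let $(\xi,z)$ be a centered Gaussian pair with covariance $c$, and let $A$ be the product of the two standard deviations. Then $2\xi z$ has the law of $(A+c)Z_1^2-(A-c)Z_2^2$. Polar coordinates give
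$$H(t):=\mathrm P(|\xi z|>t)=\mathrm E\exp\{-t/|c+A\cos U|\}, \tag{2.6}$$
with $U$ uniform on $[-\pi,\pi]$. By Jensen's inequality,
$$H(rt)\leqslant H(t)^r,\qquad0<r<1. \tag{2.7}$$

### 2.2 Tuning procedures for variable selection

Fix $\alpha\in(0,1)$. Let $c_i=\{\Phi^{-1}(1-i\alpha/(2p))\}^2$ and $t_j^2=\tilde\beta_j^2/\{\hat\sigma^2(W^{-1})_{jj}\}$. Each procedure below selects nothing if its search fails.

The *BH selection procedure* of [18] has two steps:

- Find the largest $i$ such that at least $i$ of the $t_j^2$ exceed $c_i$;
- Select $\{j:t_j^2>c_i\}$.

The *BH-tuned adaptive LASSO* uses the same critical values in (1.2):

- Find the largest $i$ such that $R(\hat\sigma^2c_i)\geqslant i$;
- Select $\hat{\mathcal A}(\hat\sigma^2c_i)$.

These two procedures coincide when $W$ is diagonal. Our proposal, the *calibrated adaptive LASSO*, replaces the chi-squared tail by the tail of a Gaussian product:

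- Choose a sequence $a_p\to\infty$, for example $a_p=\log\log p$;
- For each $\lambda$, compute
$$\hat\rho=1-\frac pn+\frac1{n-R(\lambda)}\sum_{j\in\hat{\mathcal A}(\lambda)}\frac{u_j}{\|X_j\|^2\tilde\beta_j},\qquad\hat\tau=\frac{\|X(\tilde\beta-\hat\beta(\lambda))\|}{\sqrt n};$$
- With the data held fixed, and with independent $\xi\sim N(0,V\hat\sigma^2)$ and $Z'\sim N(0,1)$, put
$$\hat G(\lambda)=\mathrm P\{|\xi(\hat\rho\xi+\hat\tau Z')|>\lambda\};$$
- Let $\hat\lambda$ be the smallest point of the grid $\{\hat\sigma^2(1+i/p):i=0,1,\ldots\}$ such that
$$p\hat G(\lambda)+a_p\leqslant\alpha R(\lambda), \tag{2.8}$$
and select $\hat{\mathcal A}(\hat\lambda)$.

By (2.6), $\hat G$ is a one-dimensional integral. The sum in $\hat\rho$ corrects for the dependence of the weights on the data. The offset $a_p$ resembles the added one in the knockoff+ threshold [2]. It forces a nonempty selection to contain at least $a_p/\alpha$ variables.

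### 2.3 Theoretical properties of the calibrated procedure

We regard $\beta_j$ as a point of the compact space $[-\infty,\infty]$, identified with a bounded interval through the arctangent. An empirical law *converges with moments* if it converges weakly and its second moments converge. Empirical averages then converge for every function of at most quadratic growth that is almost surely continuous under the limit.

We use the following special case of state evolution for approximate message passing, a result that originates in [3].

**Lemma 2.2** (See [6, Theorem 1 and Corollary 2])**.** *Let $A$ be an $N\times p$ matrix with independent $N(0,1/N)$ entries, where $p/N\to\gamma>0$. Let $f(g,\zeta)$ be continuous, of at most linear growth, and $1$-Lipschitz in $g$. Suppose that the empirical law of deterministic points $(\zeta_j,g_j^0)$ converges with moments to the law of $(\zeta,g_*^0)$, where $g_*^0\sim N(0,\tau^2)$ is independent of $\zeta$. Assume $\tau^2=\gamma\mathrm Ef(g_*^0,\zeta)^2>0$, and put $d=-\gamma\mathrm E\partial_gf(g_*^0,\zeta)$. With $f$ applied coordinatewise and $q^{-1}=0$, define*
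$$q^t=Af(g^t)+dq^{t-1},\qquad g^{t+1}=A^{\mathrm T}q^t-f(g^t).$$
*Let $g_*^1,g_*^2,\ldots$ be centered jointly Gaussian variables, independent of $(\zeta,g_*^0)$, with*
$$\mathrm Eg_*^{r+1}g_*^{t+1}=\gamma\mathrm Ef(g_*^r,\zeta)f(g_*^t,\zeta).$$
*Then, for each $t\geqslant1$, the empirical law of $(\zeta_j,g_j^t,g_j^{t+1})$ converges with moments to the law of $(\zeta,g_*^t,g_*^{t+1})$, and $\|q^t-q^{t-1}\|^2/N\to\mathrm E(g_*^{t+1}-g_*^t)^2$. Both limits hold in probability.*

For $\theta>0$, define
$$M_\theta(x,\omega)=x-\operatorname{sgn}(x+\omega)\big(|x+\omega|-\theta/|x|\big)_+,$$
with $M_\theta(0,\omega)=0$ and $M_\theta(\pm\infty,\omega)=-\omega$. This function is continuous in all its arguments and $1$-Lipschitz in $\omega$. Also $|M_\theta(x,0)|=\min(|x|,\theta/|x|)\leqslant\sqrt\theta$, which is why no moment condition on $\beta$ will be needed.

Let $(B,J)$ take values in $[-\infty,\infty]\times\{0,1\}$. Put $V_\gamma=1/(1-\gamma)$, and let $\xi\sim N(0,V_\gamma)$, $Z'\sim N(0,1)$ and $(B,J)$ be independent. For parameters $\kappa\in\mathbb R$, $\tau\geqslant0$ and $\theta>0$, set
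$$\omega=\tau Z'-\kappa\xi,\quad x_0=B+\xi,\quad x_1=x_0+\omega,\quad M=M_\theta(x_0,\omega),\quad\mathcal S=\{|x_0x_1|>\theta\}.$$
The limit of the adaptive LASSO is determined by the system
$$\kappa V_\gamma=\gamma\mathrm E(M\xi),\qquad\kappa^2V_\gamma+\tau^2=\gamma\mathrm EM^2,\qquad d=\gamma\mathrm P(\mathcal S),\qquad\lambda=(1-d)\theta. \tag{2.9}$$

**Theorem 2.1.** *Assume* (G) *and $p/n\to\gamma\in[0,1)$. Suppose that the empirical law of $(\beta_j,1\{\beta_j=0\})$ converges weakly to the law of $(B,J)$. For each $\lambda>0$, the system* (2.9) *has a unique solution. In probability, the empirical law of $(\beta_j,1\{\beta_j=0\},v_j,m_j,u_j)$ converges with moments to the law of*
$$\big(B,\ J,\ \xi,\ M,\ (1-d)(M+\omega)\big).$$
*Moreover, with $G=\mathrm P\{|\xi(\xi+\omega)|>\theta\}$,*
$$R(\lambda)/p\to\mathrm P(\mathcal S),\qquad F(\lambda)/p\to\mathrm P(J=1)\,G,\qquad\hat G(\lambda)\to G \tag{2.10}$$
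*in probability, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.*

*Proof.* **Step 1: existence.** Fix $\theta$. Given $(\kappa,\tau)$, compute $M$ and solve the first two equations of (2.9) for a new pair $(\kappa',\tau')$. If $P$ is the $L^2$ projection onto $\xi$, then
$$\kappa'\xi=\gamma PM,\qquad\tau'^2=\gamma(\|M\|^2-\gamma\|PM\|^2).$$
Thus $\tau'$ is a seminorm of $M$. For two input pairs, with differences denoted by $\Delta$,
$$V_\gamma(\Delta\kappa')^2+(\Delta\tau')^2\leqslant\gamma\|\Delta M\|^2\leqslant\gamma\{V_\gamma(\Delta\kappa)^2+(\Delta\tau)^2\}.$$
The map is a contraction, so it has a unique fixed point, which is continuous in $\theta$.

At the fixed point, $\tau^2\geqslant\gamma(1-\gamma)\mathrm EM^2$. Hence $\tau=0$ forces $\gamma\mathrm EM^2=0$ and $\kappa=0$. In every case, $x_0x_1$ has no atoms given a finite value of $B$. Therefore $d$ is continuous in $\theta$. Since $0\leqslant d\leqslant\gamma$, the intermediate value theorem gives a $\theta$ with $(1-d)\theta=\lambda$. Fix any such solution.

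**Step 2: an approximate solution of the Kuhn-Tucker conditions.** Suppose first that $\tau>0$, and draw an independent $g^0\sim N(0,\tau^2I_p)$. We condition on $(v,g^0)$. By (2.5), the law of large numbers and passage to subsequences, we may treat them as deterministic sequences that satisfy the hypothesis of Lemma 2.2, with $\zeta_j=(\beta_j,1\{\beta_j=0\},v_j)$ and $\zeta=(B,J,\xi)$.

Let $P_v$ be the projection onto $v$. Then $\Sigma=I-\gamma_pP_v$, where $\gamma_p=\|v\|^2/(n+\|v\|^2)\to\gamma$. Apply Lemma 2.2 with $A=\Gamma/\sqrt{n+1}$ and
$$f(g,\zeta_j)=M_\theta(\tilde\beta_j,g-\kappa v_j)-(1-\sqrt{1-\gamma})\,\kappa v_j/\gamma.$$
By (2.9), the constants $\tau$ and $d$ in the lemma agree with ours. The Lipschitz property gives
$$\mathrm E(g_*^{t+1}-g_*^t)^2\leqslant\gamma\mathrm E(g_*^t-g_*^{t-1})^2\leqslant2\tau^2\gamma^t.$$
Define
$$m_j^t=M_\theta(\tilde\beta_j,g_j^t-\kappa v_j),\qquad u^t=(1-d)(m^t+g^t-\kappa v).$$
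By the definition of $M_\theta$, we have exactly $u_j^t\in\lambda|\tilde\beta_j|^{-1}\partial|\tilde\beta_j-m_j^t|$.

Write $x\approx y$ if $\|x-y\|^2/p\leqslant C\gamma^t+o_P(1)$, with $C$ independent of $t$. Lemma 2.2 gives $P_vm^t\approx\kappa v/\gamma$ and $P_vg^{t+1}\approx0$. It follows that
$$\Sigma^{1/2}m^t\approx f(g^t),\qquad\Sigma^{1/2}f(g^t)\approx m^t-\kappa v,\qquad\Sigma^{1/2}g^{t+1}\approx g^t.$$
Also $Af(g^t)=q^t-dq^{t-1}\approx(1-d)q^t$. Since $\|A\|$ is bounded with probability tending to one, (2.5) yields
$$Wm^t\approx(1-d)\Sigma^{1/2}\{g^{t+1}+f(g^t)\}\approx u^t.$$

If $\tau=0$, define $m^t$ and $u^t$ with $g^t=0$. Either $\mathrm EM^2=0$, or $\gamma=d=0$ and $\|W-I\|\to0$. In both cases $Wm^t\approx u^t$ again.

Monotonicity of the subdifferential gives $\langle Wm-u^t,m^t-m\rangle\geqslant0$. Hence
$$\|m^t-m\|\leqslant\|W^{-1}\|\,\|Wm^t-u^t\|.$$
Thus $m\approx m^t$ and $u\approx u^t$. The limiting empirical law of $(\zeta_j,m_j^t,u_j^t)$ is the asserted one for every $t$. Letting $t\to\infty$ proves the convergence with moments.

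**Step 3: the counts.** Use (2.1) with $r=1-d$. Under the limit law, $(1-d)\hat\beta_j+u_j$ becomes $(1-d)x_1$. The selection indicator therefore becomes $1_{\mathcal S}$, and it is almost surely continuous. Since $J=1$ implies $B=0$, the first two limits in (2.10) follow. In particular $d=\lim R/n$, which determines $\theta$ and proves uniqueness.

Gaussian integration by parts in $Z'$ gives $\gamma\mathrm E(MZ')=-\tau d$. Hence
$$\hat\tau^2=\langle m,u\rangle/n\to\gamma(1-d)\mathrm E\{M(M+\omega)\}=(1-d)^2\tau^2.$$
By (2.3), $\hat\rho\to1-\gamma+e$, where
$$e=\gamma\mathrm E\{1_{\mathcal S}\,\theta\operatorname{sgn}(x_0x_1)/x_0^2\}.$$
This integrand is integrable because $\theta/x_0^2=(M+\omega)^2/\theta$ on $\mathcal S$. Now
$$\partial M/\partial\xi=1-1_{\mathcal S}\{1-\kappa+\theta\operatorname{sgn}(x_0x_1)/x_0^2\}.$$
Integration by parts in the first equation of (2.9) gives $\kappa=\gamma-(1-\kappa)d-e$. Therefore $\hat\rho\to(1-d)(1-\kappa)$. Since $\lambda=(1-d)\theta$, we obtain $\hat G(\lambda)\to G$.

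Finally, by (2.4), replacing $\lambda$ by a nearby $\lambda'$ changes $m$ and $u$ by at most $C|\lambda'-\lambda|\sqrt p$. The functionals used in this step are continuous at $\lambda$ and the limit law. Thus, for any tolerance, there is a neighborhood of $\lambda$ on which the three statistics stay within that tolerance of their limits at $\lambda$, with probability tending to one. Compactness gives the uniformity. □

**Remark 2.1.** Theorem 2.1 determines $F(\lambda)$ only up to $o_P(p)$. This is not enough for the FDP when $o(p)$ variables are selected. The next lemma treats small selected models, and it does not require $\beta$ to be sparse.

Fix $\lambda_0>0$ and write $\bar\lambda=\max(\lambda,\lambda_0)$. For an integer $1\leqslant k\leqslant p/6$, put
$$L=\log(p/k),\qquad\delta=\sqrt{kL/p}=\sqrt{Le^{-L}},\qquad\psi=\delta^{1/5}.$$
Note that $\delta^2\geqslant(\log p)/p$, and that $\psi L\to0$ as $k/p\to0$. Let $b$ be obtained from $\beta$ by setting its $2k$ largest coordinates in absolute value to zero. Put $\tau_k^2=(\|b\|^2+p)/n$. For a vector $g\sim N(0,I_p)$ independent of $Z$, define
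$$\xi_j=\sqrt VZ_j,\qquad z_j=\xi_j/V+\tau_kg_j,\qquad H_k(t)=\mathrm P(|\xi_1z_1|>t).$$

**Lemma 2.3.** *There are constants $\eta_0,C>0$, depending only on $\gamma_0$ and $\lambda_0$, with the following property. For each $k\leqslant\eta_0p$, one can construct $g$ so that, with probability at least $1-C/p$, the following hold for all $\lambda>0$ with $R(\lambda)\leqslant k$.*

(i) *For all but at most $\psi k$ indices $j$,*
$$|\tilde\beta_j-\beta_j-\xi_j|\leqslant\psi,\qquad|\hat\beta_j+u_j-\beta_j-z_j|\leqslant\psi\bar\lambda^{1/2},$$
*and, if $\beta_j=0$, also $\big|T_j-|\xi_jz_j|\big|<\psi\bar\lambda$.*

(ii) *If $\lambda\geqslant\lambda_0$, then*
$$H_k((1+\psi)\lambda)-\psi k/p\leqslant\hat G(\lambda)\leqslant H_k((1-\psi)\lambda)+\psi k/p.$$

*Proof.* Write $\|x\|_*=\max_{|I|\leqslant3k}\|x_I\|$ and $S=1+\tau_k$. We take $\eta_0$ as small as needed.

**Step 1: a Gaussian representation.** Put $a=v+b$, $\ell^2=a^{\mathrm T}\Sigma a$, $w=\Sigma^{1/2}a/\ell$ and $\chi=\|\Gamma w\|$. With a new standard normal variable $g_0$, define
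$$g=(I-ww^{\mathrm T})\Gamma^{\mathrm T}\Gamma w/\chi+g_0w.$$
Given $(Z,v)$, we have $g\sim N(0,I_p)$ and $\chi^2\sim\chi^2_{n+1}$. By (2.5),
$$Wa=\frac{\chi\ell}n\Sigma^{1/2}g+\frac{\chi^2-\chi g_0}n\Sigma a,\qquad\frac{\|Xa\|}{\sqrt n}=\frac{\chi\ell}n. \tag{2.11}$$

With probability at least $1-C/p$, the following hold:

- each of $\chi^2/n$, $\chi^2_{n-p+1}/(n-p)$, $\|Z\|^2/p$ and $\hat\sigma^2$ equals $1+O(\delta)$;
- $|g_0|\leqslant C\delta\sqrt p$, $|\langle g,v\rangle|\leqslant C\delta\sqrt p\,\|v\|$ and $|\langle v,b\rangle|\leqslant C\delta\sqrt p\,\|b\|$;
- $\|Z\|_*+\|g\|_*\leqslant C\sqrt{kL}$, and every principal submatrix of $W-I$ of order at most $6k$ has norm at most $C\delta$.

The first two items are Gaussian and chi-squared tail bounds. The third follows from Gaussian concentration of norms and singular values [10], with a union bound over at most $e^{CkL}$ sets. Here we used $kL\geqslant\log p$.

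We work on this event. Then $v=(1+O(\delta))\xi$ and $\Sigma^{1/2}g=g+O(\delta)v$. Since $n+pV=nV$,
$$\Sigma a=b+\frac{n-\langle v,b\rangle}{n+\|v\|^2}\,v=b+\{V^{-1}+O(\delta S)\}v,$$
$$\ell^2=\|b\|^2+\frac{n\|v\|^2+2n\langle v,b\rangle-\langle v,b\rangle^2}{n+\|v\|^2}=n\tau_k^2(1+O(\delta)).$$
Substitution in (2.11) gives
$$\|Wa-b-z\|_*\leqslant C\delta(S\sqrt{kL}+\|b\|_*),\qquad\|Xa\|/\sqrt n=\tau_k(1+O(\delta)). \tag{2.12}$$

**Step 2: deterministic bounds.** Let $R(\lambda)\leqslant k$. Put $x=\beta-\hat\beta$, $D=\|x\|_*$ and $h=x-b$. The vector $h$ has at most $3k$ nonzero coordinates.

At least $k$ of the $2k$ largest coordinates of $\beta$ are not selected. At each of them, $|x_j|=|\beta_j|\geqslant\|b\|_\infty$. Thus $\sqrt k\|b\|_\infty\leqslant D$, which gives $\|b\|_*\leqslant\sqrt3D$ and $\|h\|\leqslant3D$. Since $m=a+h$,
$$m=x+v,\qquad u=x+z+\Delta,\qquad\Delta=(Wa-b-z)+(W-I)h,$$
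and $\|\Delta\|_*\leqslant C\delta(S\sqrt{kL}+D)$.

By (2.2), $(x_j+v_j)(x_j+z_j+\Delta_j)\leqslant\lambda$. Hence
$$|x_j|\leqslant\sqrt\lambda+|v_j|+|z_j|+|\Delta_j|.$$
Taking norms and absorbing the term $C\delta D$ gives $D\leqslant C(\sqrt{k\bar\lambda}+S\sqrt{kL})$. By (2.12),
$$|\hat\tau-\tau_k|\leqslant C\delta S+\|Xh\|/\sqrt n\leqslant C\delta(\bar\lambda^{1/2}+S).$$
But $\hat\tau\leqslant\sqrt\lambda$ by (2.2), so $S\leqslant C\bar\lambda^{1/2}$. We conclude that
$$\|z\|_*+\|u\|_*\leqslant C\sqrt{kL\bar\lambda},\qquad\|\Delta\|_*\leqslant C\delta\sqrt{kL\bar\lambda},\qquad|\hat\tau-\tau_k|\leqslant C\delta\bar\lambda^{1/2}. \tag{2.13}$$

**Step 3: the two assertions.** By (2.13) and the bound on $\|Z\|_*$, all but $C\delta^{1/2}Lk\leqslant\psi k$ indices satisfy
$$|\xi_j|\leqslant\delta^{-1/4},\qquad|z_j|\leqslant\delta^{-1/4}\bar\lambda^{1/2},\qquad|\Delta_j|\leqslant\delta^{1/2}\bar\lambda^{1/2}.$$
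Since $\hat\beta+u=\beta+z+\Delta$, these indices satisfy the first two bounds in (i). If also $\beta_j=0$, then $T_j=|v_j||z_j+\Delta_j|$ differs from $|\xi_jz_j|$ by at most $C\delta^{1/4}\bar\lambda^{1/2}<\psi\bar\lambda$.

For (ii), (2.3) and (2.13) give $|\hat\rho-1/V|\leqslant C\|u\|_*^2/(n\lambda)\leqslant C\delta^2$. Realize the two products that define $\hat G$ and $H_k$ with the same standard normal pair $(Z',Z'')$. They differ by at most $C\delta\sqrt\lambda(Z'^2+Z''^2)$. This is at most $\psi\lambda$ unless $Z'^2+Z''^2>\delta^{-1/2}$. The latter event has probability $\exp(-\delta^{-1/2}/2)\leqslant\psi k/p$. □

Let $N_k(t)=\#\{j\notin\mathcal A:|\xi_jz_j|>t\}$. The variables $H_k(|\xi_jz_j|)$ are independent and uniform. If $N(x)$ counts those with $j\notin\mathcal A$ that lie below $x$, then $(N(x)-p_0x)/(1-x)$ is a martingale. Doob's inequality shows that, with probability at least $1-Ck^{-1/3}$,
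$$|N_k(t)-p_0H_k(t)|\leqslant k^{2/3}\qquad\text{whenever }H_k(t)\leqslant3k/p. \tag{2.14}$$

**Theorem 2.2.** *Assume* (G)*, and let $a_p\to\infty$ and $\lambda_0>0$. For every sequence $\beta\in\mathbb R^p$,*
$$\sup_{\lambda\geqslant\lambda_0}\frac{|F(\lambda)-p_0\hat G(\lambda)|}{R(\lambda)+p\hat G(\lambda)+a_p}\to0\quad\text{in probability}. \tag{2.15}$$
*Consequently, the calibrated adaptive LASSO satisfies $\mathrm{FDP}\leqslant\alpha p_0/p+o_P(1)$ and*
$$\limsup_{p\to\infty}\ \sup_{\beta\in\mathbb R^p}\Big(\mathrm{FDR}-\alpha\frac{p_0}p\Big)\leqslant0.$$

*Proof.* We first show that
$$\sup_{\lambda\geqslant\lambda_0}|F(\lambda)-p_0\hat G(\lambda)|=o_P(p). \tag{2.16}$$
By compactness, every subsequence has a further subsequence satisfying the hypotheses of Theorem 2.1. This gives (2.16) on each bounded interval $[\lambda_0,\Lambda]$.

For $\lambda>\Lambda$, every false selection has $|v_ju_j|=\lambda$. By (2.2), with probability tending to one,
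$$\lambda F(\lambda)\leqslant\|v\|\|u\|\leqslant Cp\sqrt\lambda.$$
Also $|\hat\rho|\leqslant C$ and $\hat\tau\leqslant\sqrt\lambda$ by (2.2) and (2.3), so Markov's inequality gives $\hat G(\lambda)\leqslant C/\sqrt\lambda$. Letting $\Lambda\to\infty$ proves (2.16).

Let $K(\lambda)$ be the denominator in (2.15), and fix a small $\eta\leqslant\eta_0$. Where $K(\lambda)>\eta p/2$, the ratio is $o_P(1)$ by (2.16). For the remaining values of $\lambda$, apply Lemma 2.3 and (2.14) to all powers of two $k\in[a_p,\eta p]$. The total failure probability is $O(p^{-1}\log p+a_p^{-1/3})$.

Given such a $\lambda$, choose the power of two with $K(\lambda)\leqslant k<2K(\lambda)$. Put
$$H_-=H_k((1+\psi)\lambda),\qquad H_+=H_k((1-\psi)\lambda).$$
Lemma 2.3(ii) gives $H_-\leqslant2k/p$, and (2.7) gives $H_+\leqslant H_-^{1-2\psi}$. The function $x^{1-2\psi}-x$ is increasing on $[0,1/4]$. Therefore
$$H_+-H_-\leqslant C\psi Lk/p,\qquad H_+\leqslant3k/p.$$
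By Lemma 2.3(i),
$$N_k((1+\psi)\lambda)-\psi k\leqslant F(\lambda)\leqslant N_k((1-\psi)\lambda)+\psi k. \tag{2.17}$$
Combining this with (2.14) and Lemma 2.3(ii), we obtain
$$|F(\lambda)-p_0\hat G(\lambda)|\leqslant C(\psi L+a_p^{-1/3})K(\lambda).$$
The supremum of $\psi L$ over $k\leqslant\eta p$ tends to zero with $\eta$. This proves (2.15).

Now take $\lambda_0=1/2$. With probability tending to one, the whole grid lies above $\lambda_0$. If $\hat\lambda$ exists, (2.8) gives $K(\hat\lambda)\leqslant2R(\hat\lambda)$ and $p_0\hat G(\hat\lambda)\leqslant\alpha(p_0/p)R(\hat\lambda)$. The FDP bound follows. Since the FDP is bounded and the sequence $\beta$ was arbitrary, the uniform FDR bound follows too. □

**Remark 2.2.** The estimate (2.15) is two-sided. Apart from the factor $p_0/p$ and the offset $a_p$, the calibration is therefore not conservative. It is also simultaneous in $\lambda$, so the FDR bound holds for any data-dependent $\lambda\geqslant\hat\sigma^2$ that satisfies (2.8).

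## 3 Comparison with the BH procedure in sparse linear models

In this section,
$$s\to\infty,\qquad s/p\to0,\qquad L_s=\log(p/s),$$
and $\lambda_0=1/2$. If $k\geqslant s$, then $b=0$. The pair $(\xi_j,z_j)$ then has variances $V$ and $1$ and covariance $1$. Thus $H_k$ does not depend on $k$, and by (2.6) it equals
$$Q_V(t)=\mathrm E\exp\{-t/|1+\sqrt V\cos U|\}.$$
In particular, $Q_1$ is the $\chi^2_1$ tail and $Q_1(c_i)=\alpha i/p$. Laplace's method at $U=0$ gives, uniformly for $1\leqslant V\leqslant1/(1-\gamma_0)$,
$$Q_V(t)\sim\frac{1+\sqrt V}{V^{1/4}\sqrt{2\pi t}}\exp\Big(-\frac t{1+\sqrt V}\Big),\qquad t\to\infty. \tag{3.1}$$

**Lemma 3.1.** *Let $2s\leqslant k\leqslant\eta_0p$.*

(i) *On the event of Lemma 2.3, if $\lambda_1\geqslant\lambda_0$ and $N_k((1-\psi)\lambda_1)\leqslant k/4$, then $R(\lambda)\leqslant k$ for all $\lambda\geqslant\lambda_1$.*

(ii) *Let $k=Ks$ with $K$ fixed, and fix $x\in(0,1)$. Uniformly over $\lambda\geqslant L_s$ with $R(\lambda)\leqslant k$, the following holds for all but $o_P(s)$ indices $j\in\mathcal A$: the index is selected if $\beta_j^2\geqslant(1+x)\lambda$, and it is not selected if $\beta_j^2\leqslant(1-x)\lambda$.*

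*Proof.* (i) The set $\{\lambda\geqslant\lambda_1:R(\lambda)\leqslant k\}$ contains all large $\lambda$. It is closed because $\hat\beta(\lambda)$ is continuous. At any of its points, Lemma 2.3(i) gives
$$\#\{j:T_j\geqslant\lambda\}\leqslant s+\psi k+N_k((1-\psi)\lambda)\leqslant k.$$
The other indices have $T_j<\lambda$, so they remain unselected nearby. The set is therefore also open in $[\lambda_1,\infty)$, and it equals this interval.

(ii) Here $\psi\to0$. By Markov's inequality, all but $o_P(s)$ active indices have $|\xi_j|+|z_j|\leqslant L_s^{1/4}$. By Lemma 2.3(i), apart from $\psi k$ further indices, both $\tilde\beta_j$ and $\hat\beta_j+u_j$ equal $\beta_j+o(\sqrt\lambda)$. Now apply (2.1). □

**Theorem 3.1.** *Assume* (G)*, $p/n\to\gamma$, $s\to\infty$, $s/p\to0$, $a_p\to\infty$ and $a_p=o(s)$. Suppose that the empirical law of $\{\beta_j^2/L_s:j\in\mathcal A\}$ converges weakly to a law $\nu$ on $[0,\infty]$ with no atom at $1+\sqrt{V_\gamma}$ or at $2V_\gamma$. Then the following hold in probability.*

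(a) *The calibrated adaptive LASSO has $\mathrm{TPP}\to\nu\big((1+\sqrt{V_\gamma},\infty]\big)$.*

(b) *No tuning does better: for every fixed $\alpha'\in(0,1)$,*
$$\sup\{\mathrm{TPP}(\lambda):\lambda>0,\ \mathrm{FDP}(\lambda)\leqslant\alpha'\}\leqslant\nu\big((1+\sqrt{V_\gamma},\infty]\big)+o_P(1).$$

(c) *The BH selection procedure has $\mathrm{TPP}\to\nu((2V_\gamma,\infty])$. If this limit is positive, its FDP tends to $\alpha$.*

*Proof.* Put $t_*=1+\sqrt{V_\gamma}$. Fix $x\in(0,1/2)$ and a large integer $K$, and let $k=Ks$. All inequalities below hold with probability tending to one.

We start with (b). If $\mathrm{FDP}(\lambda)\leqslant\alpha'$, then $R(\lambda)\leqslant s/(1-\alpha')\leqslant k$. Suppose that $R(\lambda)\leqslant k$ and $\lambda<(1-x)t_*L_s$. Lemma 2.3(i) gives
$$F(\lambda)\geqslant N_k((1-x/2)t_*L_s)-\psi k.$$
By (3.1), the binomial count on the right has mean $s(p/s)^{x/2+o(1)}$. This contradicts $R(\lambda)\leqslant k$. Hence
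$$R(\lambda)\leqslant k\quad\Longrightarrow\quad\lambda\geqslant(1-x)t_*L_s\geqslant L_s. \tag{3.2}$$
Lemma 3.1(ii) now bounds the TPP by $\nu([(1-x)^2t_*,\infty])+o_P(1)$. Letting $x\to0$ proves (b).

For (a), Theorem 2.2 and part (b) give the upper bound. Theorem 2.2 also gives $R(\hat\lambda)\leqslant k$ whenever $\hat\lambda$ exists. For the lower bound, we may assume that
$$\pi_x:=\nu\big(((1+x)^2t_*,\infty]\big)>0.$$
Let $\lambda_1=(1+x/2)t_*L_s$, and let $\lambda_2$ be the first grid point above $\lambda_1$. Then $\lambda_2\leqslant(1+x)t_*L_s$. By (3.1), $pQ_V((1-\psi)\lambda_1)=o(s)$, so Lemma 3.1(i) gives $R(\lambda_2)\leqslant k$. Lemmas 2.3(ii) and 3.1(ii) then give
$$p\hat G(\lambda_2)=o_P(s),\qquad R(\lambda_2)\geqslant\pi_xs-o_P(s).$$
Thus $\lambda_2$ satisfies (2.8), and $\hat\lambda\leqslant\lambda_2$. By (3.2), Lemma 3.1(ii) applies at $\hat\lambda$ and gives $\mathrm{TPP}\geqslant\pi_x-o_P(1)$. Let $x\to0$.

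For (c), each $n/(W^{-1})_{jj}$ has the $\chi^2_{n-p+1}$ law. Therefore, uniformly in $j$,
$$t_j^2=\{1+O_P(\sqrt{(\log p)/p})\}(\beta_j+v_j)^2/V,\qquad v_j=\{1+O_P(p^{-1/2})\}\sqrt VZ_j.$$
By (2.7), such relative errors change the null tail at any $c_i$ by a factor $1+o(1)$. Doob's inequality for the reverse martingale $N(x)/x$ then shows that the number of null statistics above $c_i$ is $\alpha i(1+o_P(1))$. This is uniform over $i\geqslant\eta s$, for each fixed $\eta>0$.

The BH index is thus at most $2s/(1-\alpha)$, and its critical value is at least $(2-o(1))L_s$. All but $o_P(s)$ active indices have $|v_j|\leqslant L_s^{1/4}$, which gives the upper bound on the TPP. If $\nu((2V_\gamma,\infty])>0$, then $i=\lceil\eta s\rceil$ passes the BH test for small $\eta$. The critical value is then $(2+o(1))L_s$, and both limits in (c) follow. □

**Remark 3.1.** On the scale $\beta_j^2/\log(p/s)$, both thresholds equal the orthogonal value $2$ when $\gamma=0$. At the ratio $p/n=1/3$ used in [18], the threshold is $3$ for the $t$-tests and about $2.22$ for the adaptive LASSO. At $p/n=0.9$, the values are $20$ and about $4.16$. For small $\gamma$, the adaptive LASSO removes three quarters of the excess over $2$, to first order. For $\gamma>0$ it never removes all of it.

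**Theorem 3.2.** *Assume* (G)*, $s\to\infty$, $s/p\to0$ and $\min_{j\in\mathcal A}\beta_j^2\geqslant3L_s$. If*
$$p\log(p/s)/n\to c\in[0,\infty],$$
*then the FDP of the BH-tuned adaptive LASSO converges in probability to $\min(1,\alpha e^{c/4})$.*

*Proof.* Put $q=\alpha e^{c/4}$ and $\lambda_i=\hat\sigma^2c_i$, and let $\hat\imath$ be the selected index. By (3.1),
$$\frac{Q_V(t)}{Q_1(t)}\sim\frac{1+\sqrt V}{2V^{1/4}}\exp\bigg\{\frac t2\cdot\frac{\sqrt V-1}{\sqrt V+1}\bigg\}. \tag{3.3}$$
Here $\sqrt V-1\geqslant p/(2n)$, and the two sides are asymptotically equivalent when $p/n\to0$.

Fix a large integer $K$ and let $k=8Ks$. Uniformly for $s/2\leqslant i\leqslant Ks$, we have $c_i\sim2L_s$ and $\psi c_i\to0$. Therefore
$$p\,Q_V((1\pm2\psi)c_i)/i\to q. \tag{3.4}$$
Suppose that $i$ is in this range and $R(\lambda_i)\leqslant k$. Lemma 3.1(ii) shows that $s-o_P(s)$ active variables are selected. Since $\hat\sigma^2=1+O(\delta)$, (2.17) gives
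$$N_k((1+2\psi)c_i)-\psi k\leqslant F(\lambda_i)\leqslant N_k((1-2\psi)c_i)+\psi k. \tag{3.5}$$

**Case 1: $q\geqslant1$.** Take $i=Ks$. If $R(\lambda_i)<i$, then (3.4), (3.5) and Chebyshev's inequality give $R(\lambda_i)\geqslant s+i-o_P(s)$, a contradiction. So, with probability tending to one, $\hat\imath\geqslant Ks$ and $\mathrm{FDP}\geqslant1-1/K$. Let $K\to\infty$.

**Case 2: $q<1$.** Now $p/n\to0$. By (3.4), (2.14) and Lemma 3.1(i), we have $R(\lambda_i)\leqslant k$ throughout $s/2\leqslant i\leqslant Ks$. Hence, uniformly in this range,
$$F(\lambda_i)=qi+o_P(s),\qquad R(\lambda_i)=s+qi+o_P(s). \tag{3.6}$$

It remains to exclude $i>Ks$. Choose $q'\in(q,1)$ and a small $\eta>0$. For $Ks<i\leqslant\eta p$, use instead the power of two $k\in[8i,16i)$. Lemma 2.3 and (2.14) hold for all these $k$ with probability tending to one. In this range, $c_i\leqslant(2+o(1))L_s$. When $\eta$ is small, $c_i$ is large and $\psi L$ is small. Thus (3.3) and (2.7) give
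$$pQ_V((1-2\psi)c_i)\leqslant q'i$$
for all large $p$. By (2.14) and Lemma 3.1(i), $R(\lambda_i)\leqslant k$. Then (2.17) gives
$$R(\lambda_i)\leqslant s+q'i+k^{2/3}+\psi k<i,$$
provided that $K$ is large and $\eta$ is small.

For $i>\eta p$, the values $c_i$ lie in a compact subset of $(0,\infty)$. Theorem 2.1, with $\gamma=0$ and $B=0$, gives $R(\lambda_i)=\alpha i+o_P(p)<i$ uniformly.

So $\hat\imath\leqslant Ks$ with probability tending to one. By (3.6), $\hat\imath=s/(1-q)+o_P(s)$, and the FDP tends to $q$. □

**Remark 3.2.** Under the conditions of Theorem 3.2 with $0<c<\infty$, we have $\|W-I\|\to0$, and the BH selection procedure has limiting FDP $\alpha$ by Theorem 3.1(c), applied along subsequences. The BH-tuned adaptive LASSO nevertheless exceeds that level. The equivalence noted in [18] for fixed $p$ therefore fails already when $p\log(p/s)$ is of order $n$. The cause differs from the shrinkage noise behind the false discoveries of the LASSO and SLOPE [7, 14]. Here shrinkage noise is negligible, and the inflation comes from the heavier tail (3.1) of the product statistic.

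## 4 Conclusion

For independent Gaussian predictors with $p/n\leqslant\gamma_0<1$, the adaptive LASSO is a multiple testing procedure based on a product of two statistics. Estimating the null law of this product gives a tuning rule with asymptotic FDR control, uniformly over all coefficient vectors. In sparse models with a growing number of signals, this rule pays the variance inflation $(1+\sqrt V)/2$ in place of $V$. With strong signals in such models, the BH critical values are valid for the adaptive LASSO only when $p\log(p/s)=o(n)$.

The results are asymptotic, and we have not studied their finite-sample accuracy. The optimality in Theorem 3.1 is among tunings of (1.2), not among all selection methods. Lemma 2.1 extends to correlated Gaussian predictors by a linear change of variables, but calibration in that case remains open. So does the corresponding question for generalized linear models.
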